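# Decentralized Optimization over Time-Varying Cluster Networks at a Rate Set by the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the time needed for decentralized optimization over a cluster network can depend on the number of clusters $r$ instead of the number of nodes $N$. For the consensus-based gradient method it cannot. We give a method for which it can, even if the links are directed and change in every round, and the clusters are unknown and are regrouped over time. Suppose that clusters mix in $\tau$ rounds and the two time scales are polynomially separated. Then smooth strongly convex problems in dimension $d$ with condition number $\kappa$ are solved in $O(r\tau\sqrt{\kappa}\ln(1/\epsilon))$ rounds, with messages of $d+O(r)$ numbers. This rate is optimal. Under a constant separation, one logarithmic factor is lost. On the same networks, bounds based on the spectral gap can have $N^2$ in place of $r$. The method lets random vectors with known averages travel with the data, and removes the slow modes by regression.

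## I. Introduction

Consider $N$ nodes that minimize the average of their private functions by exchanging messages with their neighbors. Many large networks consist of a few dense clusters with sparse links between them. Consensus iterations on such networks have two time scales: nodes agree quickly within a cluster, and clusters agree slowly [2], [3]. Dutta, Masrourisaadat and Doan [1] proposed that the convergence time of the decentralized consensus-based gradient (DCG) method should therefore scale with the number of clusters alone. DCG itself does not have this property, because a large cluster changes its average slowly through a single link (Remark 2). This leaves the question of whether some other method has it.

On a fixed graph, a bottleneck can be bypassed by a spanning tree, nonconvex updates across the cut [4], polynomial filters [5], or lifted chains [6]. All of these rely on the graph staying the same. When it changes freely, the best known bound is $O(\chi\sqrt\kappa\ln(1/\epsilon))$ rounds, where $\chi$ is the inverse spectral gap [8], [9]. This is optimal in the worst case over networks with a given $\chi$ [8], and known improvements restrict the speed or type of the changes [10], [11]. The bounds for directed time-varying graphs are weaker [12]. Cluster networks are a bad case for all these results, since $\chi$ can be of order $N^2$ with only two clusters. Flooding all gradients avoids $\chi$, but uses messages of $Nd$ numbers. With short messages, even a constant diameter does not guarantee fast aggregation in directed broadcast networks [13].

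**Main contributions.** We answer the question for directed, time-varying networks with unknown and moving clusters.

- We construct an averaging procedure that preserves the mean exactly and uses messages of $d+8r+2$ numbers. It reduces disagreement by a constant factor in $O(r\tau\Lambda)$ rounds (Theorem 1). The factor $\Lambda$, defined in (3), is at most logarithmic, and is constant under polynomial separation.
- We obtain the rate $O(r\tau\Lambda\sqrt\kappa\ln(1/\epsilon))$ for optimization (Theorem 2). It is optimal up to $\Lambda$, even among first-order methods with unlimited messages (Theorem 3).
- For doubly stochastic networks with no cluster structure, the same procedure replaces the spectral gap by the gap at the $(r+1)$-th singular value. The cost is a factor proportional to $r$ and to the flooding time (Theorem 4).

**Technical approach.** We show that a long product of mixing matrices is exponentially close to rank $O(r)$, however the clusters move. Push-sum [14] sends the all-ones vector along with the data and waits until this product is close to rank one. We also send $O(r)$ random vectors with zero sum, which lets us stop at rank $O(r)$. The average is then a regression coefficient. This step uses the randomized range finder of [15]. Averaging of random vectors was used in [16] to detect fixed communities, but our method never identifies the clusters.

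The rows of the regression are collected by random linear network coding, which we analyze one direction at a time as in [17], [18]. Those works bound a rank over a finite field. We need a bound on the conditioning over the reals, and Lemma 4 provides it. The outer iteration is a variant of accelerated gradient tracking [9].

**Notation.** Matrices are in boldface. We write $\|\mathbf X\|$ for the Frobenius norm and $\mathbf X^+$ for the pseudoinverse. The $j$-th largest singular value is $\sigma_j(\mathbf X)$, taken to be zero if $j$ exceeds the dimension. If row $i$ of $\mathbf X$ belongs to node $i$, then $\bar x^T$ is the average row and $\mathbf X^\perp=\mathbf X-\mathbf 1\bar x^T$. Constants in $O(\cdot)$ are absolute. We have not optimized them, and they are large.

## II. Problem Formulation

Let $V=\{1,\dots,N\}$ with $N\ge2$. Node $i$ knows $f_i:\mathbb R^d\to\mathbb R$, and the nodes seek the solution $x^\star$ of
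$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

In round $t$ each node supplies a row vector, and the stacked matrix $\mathbf X$ is replaced by $\mathbf W(t)\mathbf X$. The number of columns is the message length. The matrix $\mathbf W(t)$ is nonnegative and its columns sum to one. For $i\ne j$, we have $W_{ij}(t)>0$ only if $j$ can send to $i$. The sequence $\mathbf W(t)$ is unknown to the nodes and does not depend on their random choices.

Rounds are grouped into *epochs* of $3\tau$ rounds. A *window* is a set of $\tau$ consecutive rounds inside one epoch. Each epoch has its own partition of $V$ into clusters. We write $\mathbf W(t)=\mathbf W^I(t)+\mathbf W^E(t)$, where $\mathbf W^I$ keeps the entries whose two indices lie in the same cluster.

**Assumption 2.** There are an integer $r\le N$ and a probability measure $\nu$ on $V$ such that $\nu(C)\ge1/r$ for every cluster $C$ of every epoch.

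**Assumption 3.** There are $\eta>0$ and $0<\rho\le1/8$ such that the following hold in every window.

(a) The product $\boldsymbol\Psi$ of the matrices $\mathbf W^I(t)$ over the window satisfies, for each cluster $C$,
$$\pi_i:=\min_{j\in C}\Psi_{ij}\ge\eta\quad(i\in C),\qquad \sum_{i\in C}\pi_i\ge1-\rho.\tag{2}$$

(b) The external links of weight at least $\eta$ that occur in the window form a strongly connected graph on the clusters.

The nodes know $r,\tau,\rho,\eta$ and $N$. A polynomial upper bound on $N$ would also do. They know nothing else about the partitions. Define
$$\Lambda=1+\frac{\ln(N/\eta)}{\ln(1/\rho)}.\tag{3}$$

**Remark 1.** Assumption 2 implies that each epoch has at most $r$ clusters. It holds for any fixed partition into $r$ clusters. It also holds for arbitrarily changing partitions whose clusters have at least $N/r$ nodes.

Condition (2) says that mass released anywhere in a cluster reaches the same profile in $\tau$ rounds, apart from a fraction $\rho$. Thus $\rho$ measures the ratio of the two time scales. We call the separation *polynomial* if $\rho\le N^{-c}$ and $\eta\ge N^{-c'}$ for fixed $c,c'>0$. In that case $\Lambda\le1+(1+c')/c$.

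**Remark 2.** Consider the flow $\dot x_i=\sum_{j\sim i}(x_j-x_i)-\gamma(t)\nabla f_i(x_i)$ of [1] on two cliques of $N/2$ nodes joined by one edge. Let $f_i=\frac12(x-2)^2$ on the first clique and $f_i=\frac12x^2$ on the second, so that $x^\star=1$. Start from zero, with any step size $\gamma(t)\ge0$. The states stay in $[0,2]$, so their sum over the second clique grows at rate at most $2$. Their average is therefore at most $1/2$ until time $N/8$. Hence the estimate in [1] cannot hold with constants free of $N$. (Its proof bounds the norm of the stacked gradient by that of a single gradient.)

## III. Dynamics of Consensus over Cluster Networks

Let $\boldsymbol\Phi_s$ be the product of the matrices $\mathbf W(t)$ over epoch $s$, with later rounds on the left. Such products preserve sums and do not increase the $\ell_1$ norm. Lemmas 1 and 2 contain everything else that our method needs from the network.

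### A. Fast dynamics

**Lemma 1.** Let $\theta=\rho^{1/4}$. The product $\mathbf M$ of $p$ consecutive matrices $\boldsymbol\Phi_s$ satisfies
$$\sigma_{4r}(\mathbf M)\le\sqrt N\,\theta^p.$$

*Proof.* Consider the product of the $\mathbf W(t)$ over the first window of an epoch. By (2), all columns indexed by a cluster lie within $\ell_1$ distance $\rho$ of one vector of norm at most one. The remaining rounds preserve this property. So, in the $\ell_1$ operator norm, $\boldsymbol\Phi_s$ is within $\rho$ of a matrix of rank at most $r$ and norm at most one.

Let $B_1$ and $B_2$ be the unit balls of $\ell_1$ and $\ell_2$. The unit ball of a normed space of dimension at most $r$ can be covered by $(3/\rho)^r$ balls of radius $\rho$. Hence $\boldsymbol\Phi_sB_1$ is covered by at most $(3/\rho)^r$ translates of $2\rho B_1$. Coverings multiply under composition (see [19]), so $\mathbf MB_1$ is covered by at most $(3/\rho)^{rp}$ translates of $(2\rho)^pB_1$.

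We may assume $4r\le N$. Project onto the first $4r$ left singular vectors of $\mathbf M$ and use $N^{-1/2}B_2\subseteq B_1\subseteq B_2$. Comparing volumes gives
$$\big(\sigma_{4r}(\mathbf M)/\sqrt N\big)^{4r}\le(3/\rho)^{rp}(2\rho)^{4rp}=(48\rho^3)^{rp}\le\rho^{rp}.\qquad\blacksquare$$

### B. Inter-cluster dynamics

Let $\beta=\eta^3/4$. For $U\subseteq V$ define
$$\mathcal N_s(U)=\{i:\ (\boldsymbol\Phi_s)_{ij}\ge\beta\text{ for some }j\in U\}.$$

**Lemma 2.** We have $U\subseteq\mathcal N_s(U)$. For any nonempty $U$ and any epochs $s_1<\dots<s_r$, not necessarily consecutive,
$$\mathcal N_{s_r}\circ\cdots\circ\mathcal N_{s_1}(U)=V.$$

*Proof.* A product of the $\mathbf W^I(t)$ over an initial part of a window has column sums at least $1-\rho$, since further factors can only lower them. Now take at least $\tau$ consecutive rounds of an epoch. They consist of at most two such parts followed by a full window. By (2), their internal product has entries at least $\eta(1-\rho)^2\ge\eta/2$ within each cluster. Thus $\mathcal N_s(U)$ contains every cluster that meets $U$.

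If these are not all the clusters, the middle window contains a link of weight at least $\eta$ from one of them to a cluster $C'$ disjoint from $U$. At least $\tau$ rounds of the epoch precede this link, and at least $\tau$ follow it. Since $(\eta/2)\,\eta\,(\eta/2)=\beta$, we get $C'\subseteq\mathcal N_s(U)$.

Suppose that $V$ is not reached in $r$ steps. Then the first step gives a set of $\nu$-measure at least $2/r$, and each later step adds at least $1/r$. The total exceeds one, a contradiction. ∎

### C. Slow variables

Let $m=8r+2$, and let $\boldsymbol\Omega\in\mathbb R^{N\times(m-1)}$ have independent standard normal entries. Let $\mathbf M_0$ be the product over $r$ consecutive epochs, and $\mathbf M$ the product over the next $p$. For data $\mathbf X\in\mathbb R^{N\times d}$ set
$$\mathbf Z=\boldsymbol\Omega-\mathbf M_0\boldsymbol\Omega,\qquad \mathbf A=\mathbf M[\mathbf 1,\mathbf Z],\qquad\mathbf B=\mathbf M\mathbf X.$$
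We call the columns of $\mathbf A$ *probes*. Their sums are known:
$$\mathbf 1^T\mathbf A=(N,0,\dots,0).\tag{4}$$
The coefficients of $\mathbf B$ on the probes serve as our slow variables, in place of the cluster averages used in [1].

**Lemma 3.** There is a matrix $\mathbf K^\star\in\mathbb R^{m\times d}$, depending on $\boldsymbol\Omega$ and with first row $\bar x^T$, such that $\mathbf E=\mathbf B-\mathbf A\mathbf K^\star$ satisfies
$$\mathbb E\|\mathbf E\|^2\le8N^3\beta^{-2r}\theta^{2p}\|\mathbf X^\perp\|^2.$$
Moreover, $\mathbb E\|\mathbf K^\star\|^2\le\beta^{-2r}\|\mathbf X\|^2$.

*Proof.* By Lemma 2, all entries of $\mathbf M_0$ are at least $\beta^r$. So $\mathbf M_0$ contracts zero-sum vectors in $\ell_1$ by the factor $1-N\beta^r$. Therefore $\mathbf X'=\sum_{n\ge0}\mathbf M_0^n\mathbf X^\perp$ satisfies
$$(\mathbf I-\mathbf M_0)\mathbf X'=\mathbf X^\perp,\qquad\|\mathbf X'\|\le\beta^{-r}\|\mathbf X^\perp\|.$$
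Let $\mathbf R=\mathbf M(\mathbf I-\mathbf M_0)$. Since $\sigma_1(\mathbf I-\mathbf M_0)\le2\sqrt N$, Lemma 1 gives $\sigma_{4r}(\mathbf R)\le2N\theta^p$.

We now argue as in [15]. Let $\mathbf V_1$ hold the first $\ell=\min(4r,N)$ right singular vectors of $\mathbf R$, and let $\mathbf V_2$ hold the others. The matrices $\boldsymbol\Omega_1=\mathbf V_1^T\boldsymbol\Omega$ and $\boldsymbol\Omega_2=\mathbf V_2^T\boldsymbol\Omega$ are independent and standard normal. Almost surely $\boldsymbol\Omega_1\boldsymbol\Omega_1^+=\mathbf I$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E\|\boldsymbol\Omega_1^+\|^2=\ell/(8r-\ell)\le1$.

Take $\boldsymbol\Omega_1^+\mathbf V_1^T\mathbf X'$ as the last $m-1$ rows of $\mathbf K^\star$. The bound on $\mathbf K^\star$ follows, and
$$\mathbf E=\mathbf R\mathbf V_2\big(\mathbf V_2^T-\boldsymbol\Omega_2\boldsymbol\Omega_1^+\mathbf V_1^T\big)\mathbf X'.$$
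The matrix multiplying $\mathbf X'$ has expected squared norm $\|\mathbf R\mathbf V_2\|^2(1+\mathbb E\|\boldsymbol\Omega_1^+\|^2)\le2N(2N\theta^p)^2$. ∎

### D. The averaging procedure

Given $0<\delta<1$, set
$$S=100r,\qquad Q=\Big(\frac{24N^2S}{\beta}\Big)^2,\qquad p=\Big\lceil\frac{3S\ln Q+\ln(1/\delta)}{\ln(1/\theta)}\Big\rceil.\tag{5}$$

**Procedure Spread.** Each node $j$ starts with a list of $m$ rows $u_{j,1},\dots,u_{j,m}$. In epoch $s=1,\dots,S$ of the procedure, it draws fresh independent multipliers $g_{j,l}$, uniform on $[0,1]$, and uses them to combine the rows of its list. The network mixes these combinations for one epoch. Node $i$ then appends the result,
$$u_{i,m+s}=\sum_j(\boldsymbol\Phi_s)_{ij}\,\frac1{2S}\sum_{l<m+s}g_{j,l}\,u_{j,l}.\tag{6}$$

Spread acts on every column in the same way. If one column of the initial lists is $v\in\mathbb R^{Nm}$, then that column of the final list at node $i$ is $\mathbf T_iv$. Here $\mathbf T_i$ is a random matrix with $m+S\le2S$ rows. By induction, $\sum_j|u_{j,l}|\le\|v\|_1$ for every position $l$. Hence
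$$\|\mathbf T_iv\|_\infty\le\|v\|_1.\tag{7}$$
We identify $\mathbb R^N$ with the vectors that vanish outside the first position of each list.

One node acts as leader. If none is given, each node draws a uniform label in $[0,1]$ and forwards the largest label it has seen for $r$ epochs. By Lemma 2, this almost surely elects a unique leader. The election is done once, and it is the only communication that is not a multiplication by $\mathbf W(t)$.

**Procedure Mix$_\delta(\mathbf X)$.**

1. Each node draws its row of $\boldsymbol\Omega$. The network mixes $\boldsymbol\Omega$ for $r$ epochs, and each node forms its row of $\mathbf Z$.
2. The network mixes $[\mathbf 1,\mathbf Z,\mathbf X]$ for $p$ epochs, which gives $[\mathbf A,\mathbf B]$.
3. Run Spread, with each list holding the node's row of $[\mathbf A,\mathbf B]$ followed by zero rows. The leader $o$ computes $\widehat{\mathbf K}=(\mathbf T_o\mathbf A)^+\mathbf T_o\mathbf B$.
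4. Run Spread again, with the list $[\mathbf I_m,\widehat{\mathbf K}]$ at the leader and zero lists elsewhere. Node $i$ obtains a list of the form $[\mathbf P_i,\mathbf P_i\widehat{\mathbf K}]$ and solves for $\widehat{\mathbf K}$.
5. Let $\hat a^T$ be the first row of $\widehat{\mathbf K}$. Each node outputs its row of $\mathbf 1\hat a^T+\mathbf B-\mathbf A\widehat{\mathbf K}$.

## IV. Main Results

To solve (1), let $\gamma=1/(4L)$ and $\alpha=1/(2\sqrt\kappa)$. Let $\mathbf G^k$ have rows $\nabla f_i(y_i^k)^T$, where $(y_i^k)^T$ is row $i$ of $\mathbf Y^k$. Starting from $\mathbf X^0=\mathbf Y^0=\mathbf H^{-1}=\mathbf G^{-1}=\mathbf 0$, iterate
$$\begin{aligned}\mathbf H^k&=\mathrm{Mix}_{1/10}(\mathbf H^{k-1}+\mathbf G^k-\mathbf G^{k-1}),\\ \mathbf X^{k+1}&=\mathrm{Mix}_{1/10}(\mathbf Y^k-\gamma\mathbf H^k),\\ \mathbf Y^{k+1}&=\mathbf X^{k+1}+\tfrac{1-\alpha}{1+\alpha}(\mathbf X^{k+1}-\mathbf X^k).\end{aligned}\tag{8}$$
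Every call uses fresh randomness.

The analysis rests on the following lemma, which is proved in the Appendix. It says that after Spread, every node sees every direction of a low-dimensional subspace, with a loss of only $Q^{O(r)}$.

**Lemma 4.** Let $\mathcal U\subseteq\mathbb R^{Nm}$ be a fixed nonzero subspace of dimension at most $m$, and let
$$\Gamma=\max_{i\in V}\ \sup_{0\ne v\in\mathcal U}\frac{\|v\|_1}{\|\mathbf T_iv\|_\infty}.$$
Then $\mathbb E\,\Gamma^2\le5Q^{4S}$.

**Theorem 1.** Let Assumptions 2 and 3 hold. Almost surely, $\mathrm{Mix}_\delta(\mathbf X)$ has the same average row as $\mathbf X$. Moreover,
$$\mathbb E\|\mathrm{Mix}_\delta(\mathbf X)-\mathbf 1\bar x^T\|^2\le\delta^2\|\mathbf X-\mathbf 1\bar x^T\|^2.\tag{9}$$
The procedure uses messages of at most $d+8r+2$ numbers and stores $O(r(d+r))$ numbers per node. The number of rounds is
$$O\Big(r\tau\Lambda+\tau\,\frac{\ln(1/\delta)}{\ln(1/\rho)}\Big).$$

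**Remark 3.** Mix multiplies its input by a random matrix that does not depend on the input. It can therefore replace the consensus step in any method whose analysis needs only preservation of the mean and contraction in mean square.

*Proof.* The procedure takes $201r+p$ epochs, so the costs follow from (5). Apply Lemma 4 to the subspace spanned by the leader's $m$ initial positions. It shows that every $\mathbf P_i$ has full column rank almost surely. Thus all nodes recover $\widehat{\mathbf K}$ exactly. By (4), the rows of the output sum to $N\hat a^T+\mathbf 1^T\mathbf X-N\hat a^T=\mathbf 1^T\mathbf X$. The error in (9) is then $(\mathbf B-\mathbf A\widehat{\mathbf K})^\perp$, and it suffices to bound $\mathbf B-\mathbf A\widehat{\mathbf K}$.

Condition on $\boldsymbol\Omega$. Let $\Gamma$ be as in Lemma 4 for step 3, with $\mathcal U$ the range of $\mathbf A$. Note that $\Gamma\ge1$ by (7). The columns of $\mathbf T_o\mathbf A(\widehat{\mathbf K}-\mathbf K^\star)$ are the orthogonal projections of the columns of $\mathbf T_o\mathbf E$ onto the range of $\mathbf T_o\mathbf A$. Using the definition of $\Gamma$ and then (7), column by column, we get
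$$\|\mathbf A(\widehat{\mathbf K}-\mathbf K^\star)\|\le\Gamma\|\mathbf T_o\mathbf E\|\le\Gamma\sqrt{2SN}\,\|\mathbf E\|.$$
Hence $\|\mathbf B-\mathbf A\widehat{\mathbf K}\|^2\le8SN\,\Gamma^2\|\mathbf E\|^2$. Apply Lemma 4 given $\boldsymbol\Omega$, and then Lemma 3:
$$\mathbb E\|\mathbf B-\mathbf A\widehat{\mathbf K}\|^2\le320SN^4\beta^{-2r}Q^{4S}\theta^{2p}\|\mathbf X^\perp\|^2.$$
We have $320SN^4\le Q$ and $\beta^{-2}\le Q$. So the coefficient is at most $Q^{5S}\theta^{2p}$, which is at most $\delta^2$ by (5). ∎

We turn to the iteration (8). Dividing the functions by $L$ leaves $\mathbf X^k$ and $\mathbf Y^k$ unchanged, so we take $L=1$ in the analysis. Let $x^k,y^k,g^k$ be the averages of the rows of $\mathbf X^k,\mathbf Y^k,\mathbf G^k$. Define $z^k$ by $(1+\alpha)y^k=x^k+\alpha z^k$, and set
$$\begin{aligned}\mathcal V_k&=f(x^k)-f(x^\star)+\tfrac\mu2\|z^k-x^\star\|^2,& e^y_k&=\tfrac1N\|(\mathbf Y^k)^\perp\|^2,\\ b_k&=\tfrac1N\textstyle\sum_i\|\nabla f_i(x^k)-\nabla f_i(y_i^k)\|^2,&\mathcal D_k&=\tfrac3{32}\|g^k\|^2+\tfrac14b_k.\end{aligned}$$
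For a sequence $(w_j)$, write $\Sigma_k[w]=\sum_{j=0}^k(1-\alpha)^{-j}\,\mathbb Ew_j$. The next two lemmas are also proved in the Appendix.

**Lemma 5.** $\mathcal V_{k+1}\le(1-\alpha)\mathcal V_k-\mathcal D_k+\frac12e_k^y$.

**Lemma 6.** $\Sigma_k[e^y]\le\|\mathbf G^0\|^2/N+\Sigma_k[\mathcal D]$.

**Theorem 2.** Let Assumptions 1–3 hold, and let $D_0=\|x^\star\|^2+\frac1{NL^2}\sum_i\|\nabla f_i(0)\|^2$. The iterates (8) satisfy
$$\frac1N\sum_{i=1}^N\mathbb E\|y_i^k-x^\star\|^2\le6\kappa D_0\Big(1-\frac1{2\sqrt\kappa}\Big)^k.\tag{10}$$
Each iteration uses one gradient per node and $O(r\tau\Lambda)$ rounds. Thus any accuracy $\epsilon\le D_0$ is reached in
$$O\Big(r\tau\Lambda\sqrt\kappa\,\ln\frac{6\kappa D_0}{\epsilon}\Big)$$
rounds, with messages of at most $d+8r+2$ numbers.

**Remark 4.** Suppose that $\tau$ is bounded and the separation is polynomial. Then the number of rounds, the message length and the memory depend on the network only through $r$. This is the scaling sought in [1].

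*Proof.* Multiply Lemma 5 at index $j$ by $(1-\alpha)^{-j}$, sum over $0\le j\le k$, and take expectations. By Lemma 6,
$$(1-\alpha)^{-k}\,\mathbb E\mathcal V_{k+1}+\tfrac12\Sigma_k[e^y]\le\mathcal V_0+\|\mathbf G^0\|^2/N\le D_0.$$
Since $\alpha\le1/2$, both $\mathbb E\mathcal V_k$ and $\mathbb Ee_k^y$ are at most $2D_0(1-\alpha)^k$. The point $y^k$ is a convex combination of $x^k$ and $z^k$, so $\|y^k-x^\star\|^2\le2\kappa\mathcal V_k$. The left side of (10) equals $\mathbb E\|y^k-x^\star\|^2+\mathbb Ee_k^y$, and the bound follows. ∎

For the lower bound we use the first-order methods of [7], [8], on the sequence space $\ell^2$. Each node starts with the zero vector. Between rounds it may form any linear combinations of its vectors and evaluate its own gradient at them. In a round it may receive all the vectors held by its in-neighbors. Method (8) belongs to this class.

**Theorem 3.** Let $r\ge3$, $\tau\ge1$, $\kappa\ge2$, and $N=rn$ with $n\ge\max(r,4)$. There is an instance satisfying Assumptions 1–3, with $\Lambda\le4$, that has the following property. After $T$ rounds of any first-order method, every vector $x$ held by a node satisfies
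$$\|x-x^\star\|^2\ge\exp\Big(-\frac9{\sqrt\kappa}\Big(1+\frac{3T}{r\tau}\Big)\Big)\|x^\star\|^2.$$

The proof, a direct adaptation of [7], is in the Appendix. Under polynomial separation, Theorems 2 and 3 show that the worst-case number of rounds is $\Theta(r\tau\sqrt\kappa\ln(1/\epsilon))$ as $\epsilon\to0$.

The next result needs no partition and no separation of time scales.

**Theorem 4.** Replace Assumptions 2 and 3 by the following conditions, where $r\le N$ and $0<\lambda\le1$:

- each $\mathbf W(t)$ is doubly stochastic, with nonzero entries at least $\eta$;
- $\sigma_{r+1}(\mathbf W(t))\le1-\lambda$ for all $t$;
- every product of $D$ consecutive matrices has positive entries.

Use epochs of $D$ rounds, $\beta=\eta^D$ and $\theta=e^{-3\lambda D/4}$. Then (9) and (10) hold with the same message length, and $\mathrm{Mix}_\delta$ takes
$$O\big(\lambda^{-1}\,[\,rD\ln(1/\eta)+\ln(1/\delta)\,]\big)$$
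rounds.

*Proof.* All entries of $\boldsymbol\Phi_s$ are at least $\beta$, so the conclusion of Lemma 2 holds. By Horn's inequality [20, Thm. 3.3.4], the product of the $4r$ largest singular values is submultiplicative. If $4r\le N$, this gives $\sigma_{4r}(\mathbf M)^{4r}\le(1-\lambda)^{3rDp}$, which implies the conclusion of Lemma 1. The proofs above now apply unchanged. Finally, $N\beta\le1$ and $\eta\le1/2$. So $\ln Q=O(D\ln(1/\eta))$, and $D(201r+p)$ has the stated order. ∎

The theorems above assume exact arithmetic, as do [8], [9]. We also show that the averaging step tolerates rounding. This version needs no leader.

**Proposition 1.** Let $\|\mathbf X\|\le1$. Run steps 1–3 of Mix, which take $T$ rounds, and suppose that in each round every entry of the result is perturbed by at most $\xi$. Let $\zeta=NT\xi\sqrt{2S(d+m)}$. Node $i$, holding the perturbed list $[\tilde{\mathbf A}_i,\tilde{\mathbf B}_i]$, minimizes $\|\tilde{\mathbf B}_i-\tilde{\mathbf A}_i\mathbf K\|+\zeta\|\mathbf K\|$. It takes the first row $\hat a_i^T$ of the minimizer. Then
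$$\mathbb E\max_i\|\hat a_i-\bar x\|^2\le\delta^2+Q^{5S}\zeta^2.$$

The proof is in the Appendix. Under Assumptions 2 and 3, it follows that $O(r\ln(N/\eta)+\ln(d\tau/\delta))$ fractional bits per number suffice for averaging to accuracy $\delta$.

## V. Examples

### A. Complete clusters

Take $r$ cliques of $n\ge4$ nodes. Choose one node in each, and join the chosen nodes in a path with Laplacian $\mathbf L^E$. Let $\boldsymbol\Pi$ be the matrix that averages within each clique, and set
$$\mathbf W=\boldsymbol\Pi-\tfrac1{4n}\mathbf L^E.\tag{11}$$
Assumption 3 holds with $\tau=1$, $\rho=1/(2n)$ and $\eta=1/(4n)$. If $n\ge r$, then $\Lambda\le4$. The path may be redrawn in every round, and the nodes may be regrouped into new cliques every three rounds.

Test $\mathbf I-\mathbf W$ on the centered vector that numbers the cliques along the path. This shows that the spectral gap is at most $3/N^2$. The network factor in [8], [9] is thus at least of order $N^2$, while in Theorem 2 it is of order $r$.

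For a directed example, let each node split its message equally among all members of its cluster and at most $b$ other nodes. Then (2) holds with $\tau=1$, $\eta=1/N$ and $\rho=b/N_{\min}$, where $N_{\min}\ge8b$ is the smallest cluster size.

### B. Clusters with a given algebraic connectivity

As in [1], fix a partition and split the Laplacian into internal and external parts. Let $\mathbf W(t)=\mathbf I-\mathbf L^I(t)-\mathbf L^E(t)$ be symmetric, with diagonal entries at least $1/2$. Suppose that in each round the graph is connected, its link weights are at least $w$, and every cluster has algebraic connectivity at least $\lambda$. Let $\omega$ bound the total external weight at a node, and put $\tau=\lceil2\lambda^{-1}\ln N\rceil$.

A product of $\tau$ matrices $\mathbf I-\mathbf L^I(t)$ has entries at least $1/|C|-N^{-2}$ on a cluster $C$. Also, $\mathbf W^I\ge(1-2\omega)(\mathbf I-\mathbf L^I)$ entrywise. Hence Assumption 3 holds with $\rho=2\omega\tau+1/N$ and $\eta=\min(w,1/(2N))$, provided that $\rho\le1/8$. Under polynomial separation, the network factor is of order $r\lambda^{-1}\ln N$.

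If the external weights are too large for this, Theorem 4 applies with $D=r(\tau+1)$, because $\mathbf 0\preceq\mathbf W\preceq\mathbf I-\mathbf L^I$. For bounded-degree expanders with constant link weights, it gives a network factor of order $r^2\ln N$.

## Appendix

### A. Proof of Lemma 4

First fix $v$ with $\|v\|_1=1$, and run Spread on this single column. For $s\ge0$ and $n\ge1$, let
$$I(s,n)=\Big\{j:\ \max_{l\le m+s}|u_{j,l}|\ge Q^{-n}\Big\}.$$
These sets grow with $s$ and with $n$. They are nonempty, because some entry of $v$ has size at least $1/(Nm)\ge1/Q$. For $s\ge1$, call the pair $(s,n)$ *bad* if
$$\mathcal N_s\big(I(s-1,n)\big)\not\subseteq I(s,n+1).$$

*Step 1: any $k$ given pairs are all bad with probability at most $Q^{-k/2}$.* Pairs with the same $s$ depend on the same multipliers. We separate them by revealing the multipliers digit by digit.

Fix $s$ and condition on the earlier epochs. Let $h_{j,l}(n)$ be the least integer $h\ge0$ with $2^{-h}|u_{j,l}|\le Q^{-n}$. It is nondecreasing in $n$. Let $\mathcal G_{s,n}$ be generated by the earlier epochs and by the first $h_{j,l}(n)$ binary digits of each multiplier $g_{j,l}$ of epoch $s$. Let $u_i^{(n)}$ be the value of (6) when the multipliers are truncated to those digits. Then
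$$|u_{i,m+s}-u_i^{(n)}|\le NQ^{-n}.\tag{12}$$

Let $\mathcal B_{s,n}$ be the event that $|u_i^{(n+1)}|\le2NQ^{-n-1}$ for some $i\in\mathcal N_s(I(s-1,n))$. This event belongs to $\mathcal G_{s,n+1}$. By (12), it occurs whenever $(s,n)$ is bad. Again by (12), it implies $|u_{i,m+s}|\le3NQ^{-n-1}$ for some such $i$.

For each $i\in\mathcal N_s(I(s-1,n))$, there are $j$ and $l<m+s$ with $(\boldsymbol\Phi_s)_{ij}\ge\beta$ and $|u_{j,l}|\ge Q^{-n}$. By minimality, $2^{-h_{j,l}(n)}|u_{j,l}|\ge Q^{-n}/2$. Given $\mathcal G_{s,n}$ and all the other multipliers of the epoch, $u_{i,m+s}$ is therefore uniform on an interval of length at least $\beta Q^{-n}/(4S)$. A union bound over $i$ gives
$$\mathbb P(\mathcal B_{s,n}\mid\mathcal G_{s,n})\le N\cdot\frac{6NQ^{-n-1}}{\beta Q^{-n}/(4S)}=\frac{24N^2S}{\beta Q}=Q^{-1/2}.$$
If $(s,n)$ precedes $(s',n')$ in lexicographic order, then $\mathcal B_{s,n}\in\mathcal G_{s',n'}$. Conditioning successively proves the claim.

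*Step 2: one direction.* For $a\ge1$, consider the diagonal $\{(s,a+s-1):1\le s\le S\}$. The sets $I(s,a+s)$ grow with $s$. At each pair on the diagonal that is not bad, $I(s,a+s)$ contains the image of the previous set under $\mathcal N_s$. So if the diagonal has $r$ pairs that are not bad, Lemma 2 gives $I(S,a+S)=V$.

Now let $n\ge S$, and suppose that $\|\mathbf T_iv\|_\infty<Q^{-2n}$ for some $i$. Then each of the $n$ disjoint diagonals $a=1,\dots,n$ has more than $S-r$ bad pairs. By Step 1, this has probability at most
$$\big(2^SQ^{-(S-r)/2}\big)^n\le Q^{-40rn},$$
where we used $Q\ge2^{20}$ and $S=100r$.

*Step 3: all directions.* The $\ell_1$ unit sphere of $\mathcal U$ has a net of radius $Q^{-2n}/2$ with at most $(6Q^{2n})^m$ points. Since $m\le10r$, this is at most $Q^{30rn}$. Suppose that $\|\mathbf T_iv\|_\infty\ge Q^{-2n}$ for all nodes $i$ and all net points $v$. Then (7) gives $\Gamma\le2Q^{2n}$. By Step 2, $\mathbb P(\Gamma>2Q^{2n})\le Q^{-10n}$ for every integer $n\ge S$. Therefore
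$$\mathbb E\,\Gamma^2\le4Q^{4S}+\sum_{n\ge S}4Q^{4n+4}Q^{-10n}\le5Q^{4S}.\qquad\blacksquare$$

### B. Proof of Lemma 5

Mix preserves averages, so the average of $\mathbf H^k$ is $g^k$. We drop the index $k$ and mark the next iterate by $+$. Let $w=(1-\alpha)z+\alpha y$. From (8),
$$x^+=y-\gamma g,\qquad y-(1-\alpha)x=\alpha w,\qquad z^+=w-(\gamma/\alpha)g.$$
Define the affine function $\varphi(u)=\frac1N\sum_i[f_i(y_i)+\langle\nabla f_i(y_i),u-y_i\rangle]$, whose gradient is $g$. Smoothness, the lower bound for smooth convex functions [21, Thm. 2.1.5], and strong convexity give, respectively,
$$\begin{aligned}f(x^+)&\le\varphi(y)-\gamma\|g\|^2+\tfrac12\big(\gamma^2\|g\|^2+e^y\big),\\ f(x)&\ge\varphi(x)+\tfrac12b,\\ f(x^\star)&\ge\varphi(x^\star)+\tfrac\mu2\|y-x^\star\|^2.\end{aligned}$$
Since $\alpha^2=\mu\gamma$, expanding the square and using convexity gives
$$\tfrac\mu2\|z^+-x^\star\|^2\le\tfrac{(1-\alpha)\mu}2\|z-x^\star\|^2+\tfrac{\alpha\mu}2\|y-x^\star\|^2-\alpha\langle g,w-x^\star\rangle+\tfrac\gamma2\|g\|^2.$$
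Also, $\varphi(y)-(1-\alpha)\varphi(x)-\alpha\varphi(x^\star)=\alpha\langle g,w-x^\star\rangle$. Combining the four inequalities with weights $1$, $1-\alpha$, $\alpha$ and $1$ yields
$$\mathcal V^+\le(1-\alpha)\mathcal V-\tfrac{\gamma(1-\gamma)}2\|g\|^2-\tfrac{1-\alpha}2b+\tfrac12e^y.$$
The lemma follows from $\gamma=1/4$ and $\alpha\le1/2$. ∎

### C. Proof of Lemma 6

Define $e^x_j$ and $e^h_j$ from $\mathbf X^j$ and $\mathbf H^j$ in the same way as $e_j^y$. Let $\Delta_j=\|\mathbf G^j-\mathbf G^{j-1}\|^2/N$. Quantities with negative index are zero. All expectations are finite, by induction from (9) and the Lipschitz continuity of the gradients. From (8) and (9),
$$\begin{aligned}e^y_j&\le8e^x_j+2e^x_{j-1},\\ \mathbb Ee^x_j&\le\delta^2\,\mathbb E\big(2e^y_{j-1}+\tfrac18e^h_{j-1}\big),\\ \mathbb Ee^h_j&\le2\delta^2\,\mathbb E\big(e^h_{j-1}+\Delta_j\big).\end{aligned}$$
Delaying a nonnegative sequence by one index multiplies $\Sigma_k$ by at most $2$. Hence
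$$\Sigma_k[e^y]\le48\delta^2\Sigma_k[e^y]+3\delta^2\Sigma_k[e^h],\qquad\Sigma_k[e^h]\le4\delta^2\Sigma_k[e^h]+2\delta^2\Sigma_k[\Delta].$$
With $\delta=1/10$, these give $832\,\Sigma_k[e^y]\le\Sigma_k[\Delta]$.

For $j\ge1$, insert $\nabla f_i(x^j)$ between $\nabla f_i(y_i^j)$ and $\nabla f_i(y_i^{j-1})$. This gives
$$\Delta_j\le2b_j+\tfrac2N\textstyle\sum_i\|x^j-y_i^{j-1}\|^2=2b_j+\tfrac18\|g^{j-1}\|^2+2e^y_{j-1}.$$
Thus $\Sigma_k[\Delta]\le\Delta_0+8\Sigma_k[\mathcal D]+4\Sigma_k[e^y]$. Combining the two bounds on $\Sigma_k[\Delta]$ proves the lemma. ∎

### D. Proof of Theorem 3

Use the fixed matrix (11) in rounds $\tau,2\tau,\dots$, and no links in the other rounds. Every window contains exactly one active round. So Assumptions 2 and 3 hold with the values of $\rho$ and $\eta$ from Section V-A, and $\Lambda\le4$.

Give every node the term $\frac\mu2\|x\|^2$. On the first $\lfloor r/3\rfloor$ clusters and on the last $\lfloor r/3\rfloor$ clusters, respectively, add
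$$\tfrac{L-\mu}4\Big[(x_1-1)^2+\sum_{l\ge1}(x_{2l}-x_{2l+1})^2\Big]\qquad\text{and}\qquad\tfrac{L-\mu}4\sum_{l\ge1}(x_{2l-1}-x_{2l})^2.$$
Here subscripts denote coordinates. Assumption 1 holds. Let $a=\lfloor r/3\rfloor/r\ge1/5$. The optimality conditions give $x^\star_l=e^{-cl}$, where $c>0$ satisfies
$$c^2\le2\cosh c-2=\frac2{a(\kappa-1)}\le\frac{20}\kappa.$$

Only the first group can make a new odd coordinate nonzero, and only the last group can do so for a new even coordinate. In either case the group must already hold the preceding coordinate, except for the first coordinate. Passing between the groups takes at least $r/3$ active rounds. So after $T$ rounds, every vector is supported on its first $j$ coordinates, with $j\le1+3T/(r\tau)$. Its squared error is at least $e^{-2cj}\|x^\star\|^2$, and $2c\le9/\sqrt\kappa$. ∎

### E. Proof of Proposition 1

Compare the perturbed run with the exact run that uses the same random numbers. Each round adds an error of $\ell_1$ norm at most $N\xi$ to each column. Neither mixing nor the combination in (6) increases the largest such norm. Hence each final list is within $\zeta$ of $\mathbf T_i[\mathbf A,\mathbf B]$ in Frobenius norm.

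It follows that, for every $\mathbf K$, the perturbed and exact residual norms differ by at most $\zeta(1+\|\mathbf K\|)$. Comparing the minimizer $\widehat{\mathbf K}_i$ with $\mathbf K^\star$ gives
$$\|\mathbf T_i(\mathbf B-\mathbf A\widehat{\mathbf K}_i)\|\le\|\mathbf T_i\mathbf E\|+2\zeta(1+\|\mathbf K^\star\|).$$
By (4), $N(\hat a_i-\bar x)^T=\mathbf 1^T\mathbf A(\widehat{\mathbf K}_i-\mathbf K^\star)$. With $\Gamma$ as in the proof of Theorem 1, we obtain for all $i$
$$N\|\hat a_i-\bar x\|\le\Gamma\,\|\mathbf T_i\mathbf A(\widehat{\mathbf K}_i-\mathbf K^\star)\|\le2\Gamma\big(\sqrt{2SN}\,\|\mathbf E\|+\zeta(1+\|\mathbf K^\star\|)\big).$$
By Lemmas 3 and 4, the expected square of the right side is at most
$$Q^{4S}\beta^{-2r}\big(640SN^4\theta^{2p}+160\zeta^2\big)\le Q^{5S}\big(\theta^{2p}+\zeta^2\big)\le\delta^2+Q^{5S}\zeta^2.\qquad\blacksquare$$
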